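# A Short Proof That Networks with a Non-Polynomial Activation Function Can Approximate Any Continuous Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Leshno, Lin, Pinkus and Schocken proved that networks with one hidden layer are universal approximators exactly when their activation function, which may be discontinuous, is not a polynomial. The standard proofs smooth the activation function by convolution. They then need a separate argument to show that its non-polynomial character has not been lost. We smooth it instead by the mean $t^{-1}\int_0^t\sigma$. One differentiation undoes this operation, so the separate argument disappears. The result is a proof of the full theorem, in every dimension, from one-variable calculus and the Weierstrass approximation theorem.

**Keywords:** Feedforward networks, Universal approximation, Discontinuous activation functions, Hardy operator, Riemann sums.

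## 1 Background

A unit in a neural network receives a vector $\mathbf x\in\mathbb R^n$ and returns the number $\sigma(\mathbf w\cdot\mathbf x+\theta)$. The weights $\mathbf w$ and the threshold $\theta$ are adjustable, while the activation function $\sigma:\mathbb R\to\mathbb R$ is fixed. For which $\sigma$ can linear combinations of such units approximate every continuous function?

Cybenko (1989), Funahashi (1989) and Hornik, Stinchcombe and White (1989) showed that various classes of sigmoidal functions have this property. Hornik (1991) established it for all continuous, bounded, non-constant functions. Leshno, Lin, Pinkus and Schocken (1993) then proved that, within a large class of possibly discontinuous functions, only the polynomials fail. Hornik (1993) and Pinkus (1999) treat all locally Riemann integrable functions. For continuous $\sigma$ and $n=1$ the result goes back to Schwartz (1944); see Pinkus (2005, Example 5.7).

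The proof of Leshno et al. uses the density of ridge functions, convolution with test functions, Baire's category theorem and distribution theory. The simplest proof of the full theorem known to us is the revision in Pinkus (1999, Section 3), to which the survey of Mukherjee and Talukdar (2026) still sends its readers. After a reduction to one variable, it has four parts:

1. For a smooth, compactly supported kernel $\varphi$, the convolution $\sigma*\varphi$ is smooth.
2. Riemann sums show that networks approximate $\sigma*\varphi$.
3. Differentiation with respect to the weight shows that, if $x^k$ cannot be approximated, then every $\sigma*\varphi$ is a polynomial of degree less than $k$.
4. For a suitable sequence of kernels, $\sigma*\varphi_j$ converges to $\sigma$ locally in the mean. The polynomials of degree less than $k$ form a closed space, so $\sigma$ is one of them (a.e.).

Convolution also underlies the proof of Siegel and Xu (2020), who assume polynomial growth, and the complex version of Voigtlaender (2023). Proofs along other lines cover less. The algebraic proof of Chong (2020) assumes that $\sigma$ is continuous. The elementary proof of Monico (2024) uses a continuous sigmoidal function and three hidden layers.

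In this paper we keep the ideas of parts 2 and 3, both of which come from Leshno et al., and replace parts 1 and 4 by the fundamental theorem of calculus. We do so by averaging dilates of $\sigma$ rather than translates. The averaging operator is the classical one of Hardy (1925). Its use in this proof is, as far as we know, new. The theorems themselves are not.

## 2 Multilayer feedforward networks

A network with $n$ inputs, one hidden layer of $N$ units and one linear output computes

$$\sum_{j=1}^N\beta_j\,\sigma(\mathbf w_j\cdot\mathbf x+\theta_j).$$

As $N$ and the parameters vary, these functions fill out the linear space

$$\Sigma_n=\operatorname{span}\{\sigma(\mathbf w\cdot\mathbf x+\theta):\ \mathbf w\in\mathbb R^n,\ \theta\in\mathbb R\}.$$

Since the thresholds are free, replacing $\sigma$ by a translate does not change $\Sigma_n$.

## 3 Definitions

Null sets and "almost everywhere" (a.e.) refer to Lebesgue measure. A function is a *polynomial (a.e.)* on an interval if it agrees there with a polynomial outside a null set. The first two definitions are those of Leshno et al.

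**Definition 1:**

$M$ is the class of functions $\sigma:\mathbb R\to\mathbb R$ that are essentially bounded on compact sets and whose discontinuities lie in a closed null set.

**Definition 2:**

$\Sigma_n$ is *dense in $C(\mathbb R^n)$* if $\inf_{h\in\Sigma_n}\|g-h\|_{L^\infty(K)}=0$ for all $g\in C(\mathbb R^n)$ and all compact $K\subset\mathbb R^n$. The norm is the essential supremum.

**Definition 3:**

A real function on $\mathbb R$ or on $(0,\infty)$ is *admissible* if it is bounded on bounded sets and continuous at almost every point.

By Lebesgue's criterion, an admissible function $f$ is Riemann integrable on every interval $[0,b]$. (If $f(0)$ is undefined, set it equal to $0$.) Thus the gap between its upper and lower sums tends to zero with the mesh of the partition.

## 4 Results

We first prove a statement in which the error is small at every point.

**Theorem 1:**

*Let $\sigma:\mathbb R\to\mathbb R$ be admissible and not a polynomial (a.e.), and let $K\subset\mathbb R^n$ be compact. Then every continuous function on $K$ is a uniform limit of functions in $\Sigma_n$.*

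The theorem in its original form follows.

**Theorem 2 (Leshno, Lin, Pinkus and Schocken):**

*For $\sigma\in M$, the space $\Sigma_n$ is dense in $C(\mathbb R^n)$ if and only if $\sigma$ is not a polynomial (a.e.).*

The only result from approximation theory that we use is the Weierstrass theorem: every continuous function on a compact subset of $\mathbb R^n$ is a uniform limit of polynomials.

## 5 Discussion and Conclusion

A convolution can destroy the hypothesis of the theorem. For example, the moving average of $\sin t$ over a window of length $2\pi$ is zero. This is why the standard proofs work with a whole family of kernels and must afterwards recover $\sigma$ from its convolutions. Hardy's operator

$$Hf(t)=\frac1t\int_0^t f(s)\,ds=\int_0^1 f(\lambda t)\,d\lambda,\qquad t>0,$$

loses nothing. The first expression shows that $Hf$ is one degree smoother than $f$, and that $f=(tHf)'$ a.e. The second shows that $Hf$ is an average of dilates of $f$, which a network can imitate.

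We therefore need no smooth kernels, no differentiation under an integral sign and no approximate identity. We also need no ridge function theorem, category argument, distributions or duality. The argument is direct: each monomial of degree $k$ is obtained from the one explicit function $H^{k+1}\sigma$. Continuous and discontinuous activation functions are handled by the same estimate.

The one cost is that $H$ does not smooth at the origin. We work on $(0,\infty)$, and so must first translate $\sigma$ to make it non-polynomial there. For instance, $\max(t,0)$ is replaced by $\max(t-1,0)$. The freedom to choose thresholds, which Leshno et al. showed to be indispensable in general, allows this.

## 6 Proofs

Fix a non-empty compact set $K\subset\mathbb R^n$.

**Definition 4:**

Let $A$ be the set of affine functions $\ell(\mathbf x)=\mathbf w\cdot\mathbf x+\theta$ that are strictly positive on $K$. For a function $f$ that is bounded on compact subsets of $(0,\infty)$, let

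$$V(f)=\overline{\operatorname{span}}\,\{f\circ\ell:\ \ell\in A\}.$$

The closure is taken among the bounded functions on $K$, in the supremum norm.

### Proof of Theorem 1:

If $\sigma$ were a polynomial (a.e.) on every half-line $(c,\infty)$, these polynomials would coincide, and $\sigma$ would be a polynomial (a.e.) on $\mathbb R$. After a translation we may therefore assume that $\sigma$ is not a polynomial (a.e.) on $(0,\infty)$. By the Weierstrass theorem, it suffices to show that $V(\sigma)$ contains every monomial.

**Step 1.** *For each $k\ge0$, the function $H^{k+1}\sigma$ on $(0,\infty)$ is admissible, is of class $C^k$, and is not a polynomial.*

If $f$ is admissible, then $Hf$ is continuous and bounded on bounded sets, so it is admissible. By the fundamental theorem of calculus, $Hf\in C^{r+1}$ whenever $f\in C^r$, and

$$f(t)=\big(t\,Hf(t)\big)'$$

at every point $t>0$ where $f$ is continuous. Hence, if $Hf$ is a polynomial, then $f$ is a polynomial (a.e.) on $(0,\infty)$. The claim follows by induction. ∎

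**Step 2.** *If $f$ is admissible, then $V(Hf)\subseteq V(f)$.*

Let $\ell\in A$, with $0<a\le\ell\le b$ on $K$. Let $\omega_m$ be the supremum of the gap between the upper and lower sums of $f$, over all partitions of $[0,b]$ of mesh at most $b/m$. Then $\omega_m\to0$. For $t\in[a,b]$, the division of $[0,t]$ into $m$ equal parts extends to such a partition, so

$$\Big|\int_0^t f(s)\,ds-\frac tm\sum_{j=1}^m f\Big(\frac{jt}m\Big)\Big|\le\omega_m.$$

Dividing by $t$ and putting $t=\ell(\mathbf x)$ gives

$$\Big|Hf(\ell(\mathbf x))-\frac1m\sum_{j=1}^m f\Big(\frac jm\,\ell(\mathbf x)\Big)\Big|\le\frac{\omega_m}a\qquad\text{for all }\mathbf x\in K.$$

Each $\frac jm\ell$ lies in $A$, so $(Hf)\circ\ell\in V(f)$. ∎

**Step 3.** *If $f\in C^1(0,\infty)$, then $x_i\,V(f')\subseteq V(f)$ for $i=1,\dots,n$.*

Let $\ell\in A$. For all small $h$, the functions $\ell+hx_i$ map $K$ into one compact subinterval of $(0,\infty)$, on which $f'$ is uniformly continuous. They therefore lie in $A$, and by the mean value theorem

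$$\frac{f(\ell(\mathbf x)+hx_i)-f(\ell(\mathbf x))}{h}\longrightarrow x_i\,f'(\ell(\mathbf x))\qquad(h\to0)$$

uniformly on $K$. Thus $x_i\,(f'\circ\ell)\in V(f)$. The claim follows because multiplication by $x_i$ preserves linear combinations and uniform limits on $K$. ∎

**Step 4.** *Every monomial $x_{i_1}\cdots x_{i_k}$, $k\ge0$, belongs to $V(\sigma)$.*

Put $u=H^{k+1}\sigma$. By Step 1, $u\in C^k$ and $u^{(k)}(\theta)\ne0$ for some $\theta>0$. The constant function $\theta$ lies in $A$, so $1\in V(u^{(k)})$. Applying Step 3 $k$ times and Step 2 $k+1$ times, we obtain

$$x_{i_1}\cdots x_{i_k}\ \in\ x_{i_1}\cdots x_{i_k}\,V(u^{(k)})\ \subseteq\ V(u)\ \subseteq\ V(\sigma).$$

This proves Theorem 1. ∎

**Remark 1.** Step 2 is the counterpart for $H$ of Step 4 of Leshno et al., whose proof they attribute to Y. Benyamini. Pinkus (1999) uses upper and lower sums for the same purpose. Step 3 is the differentiation argument of Leshno et al. Applying it to each weight separately, so that no ridge function theorem is needed, is also a known device; see Mhaskar (1996).

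**Remark 2.** The same proof gives approximation with restricted parameters, a result of the type obtained by Hornik (1993). Suppose that the admissible function $\sigma$ is not a polynomial (a.e.) on a bounded open interval $I$, and let $\delta>0$. Translate so that $I=(0,c)$. Keep in $A$ only those $\ell$ with $|\mathbf w|<\delta$, $\theta\in I$ and $\ell(K)\subset I$. This set is still stable under multiplication by $j/m$ and under small changes of $\mathbf w$, and it contains the constants in $I$. Steps 1–4 therefore hold with $I$ in place of $(0,\infty)$. So units with $|\mathbf w|<\delta$ and $\theta\in I$ suffice in Theorem 1.

### Proof of Theorem 2:

The preimage of a null set under a non-constant affine function on $\mathbb R^n$ is null. So changing $\sigma$ on a null set changes a unit with $\mathbf w\ne0$ only on a null set. Units with $\mathbf w=0$ are constant.

Suppose that $\sigma$ is a polynomial (a.e.) of degree at most $d$. Then every element of $\Sigma_n$ agrees a.e. with a polynomial of degree at most $d$. These polynomials form a finite-dimensional, hence closed, subspace of $L^\infty([0,1]^n)$ that does not contain $x_1^{d+1}$. So $\Sigma_n$ is not dense.

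Now suppose that $\sigma\in M$ is not a polynomial (a.e.). Let $D$ be a closed null set containing its discontinuities. Since $\sigma$ may be unbounded on $D$, we put $\tau=0$ on $D$ and $\tau=\sigma$ elsewhere. At each $t\notin D$, both functions are continuous, and consequently

$$|\tau(t)|=|\sigma(t)|\le\|\sigma\|_{L^\infty[t-1,t+1]}.$$

Thus $\tau$ is admissible and is not a polynomial (a.e.), so Theorem 1 applies to it. Each unit $\tau(\mathbf w\cdot\mathbf x+\theta)$ either equals $\sigma(\mathbf w\cdot\mathbf x+\theta)$ a.e. or vanishes identically. Every network built from $\tau$ therefore agrees a.e. with one built from $\sigma$, and $\Sigma_n$ is dense in $C(\mathbb R^n)$. ∎
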